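\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\tm}{\tau_{\max}}

\begin{document}
\title{Acceleration of Consensus in Multi-Agent Systems by Symmetric Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much discrete-time consensus can gain from the choice of communication delays. The agents run the first-order protocol with a common step size on a connected, undirected graph. Each link has a constant integer delay, equal in both directions, and there are no self-delays. Over graphs of maximum degree at most $\delta$, the largest factor by which delays can reduce the asymptotic convergence time, relative to the best delay-free step size, is shown to be of order exactly $\ln\delta$. The upper bound $6\ln(\delta+1)$ holds for all delays and step sizes. It is attained up to a constant on random graphs of large degree with two communities, where independently drawn delays cancel the slow mode between the communities. The gain remains unbounded when every link must have a prescribed minimum delay. The supremum of the step sizes that some delays make admissible on a given graph is also found exactly. It equals two divided by the smallest spectral radius of a signed Laplacian of the graph, and delays of zero or one step suffice to achieve it.
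\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a multi-agent system (MAS), an agent knows its own state immediately but learns the states of its neighbors late. Naderi, Blondin, and Roy \cite{naderi} recently studied the discrete-time consensus protocol under this constraint, with constant delays that vary between links but agree in the two directions of each link. They computed the consensus value, gave a step-size bound for uniform delays on regular graphs, and gave a numerical stability test for nonuniform delays. They treat the delays as given and tune the step size for speed. A link can, however, be delayed on purpose by buffering its messages. This paper asks how much faster the same protocol can become when the delays are tuned as well.

Delays that affect only the transmitted states have mostly been studied as a disturbance. Seuret et al.\ \cite{seuret} derived stability criteria and the consensus value in continuous time. Tsianos and Rabbat \cite{tsianos} bounded the slowdown caused by fixed link delays, and Cihan and Akar \cite{cihan} showed that nonuniform delays do not harm the rate on directed acyclic graphs.

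Beneficial effects are known in other models. If the whole Laplacian feedback, including each agent's own state, is delayed by a common amount, the continuous-time rate can improve by a factor of at most $e$ \cite{qiao, moradian}. Esteki et al.\ \cite{esteki} analyzed the discrete-time counterpart for a fixed step size. Larger gains are obtained by adding memory terms with their own coefficients \cite{esteki, sarlette} or by optimizing the edge weights \cite{xiao}, both of which change the update rule. Barioni et al.\ \cite{barioni} optimized the weights of delay-coupled oscillators numerically and found that small delays can improve stability. To our knowledge, neither an unbounded gain from link delays alone nor a general limit on that gain has been established.

Both are established here. On a connected graph of maximum degree $\Dm$, symmetric constant delays reduce the asymptotic convergence time by a factor of at most $6\ln(\Dm+1)$, relative to the best delay-free step size. This order is attained on random graphs of large degree with two equal communities and a fixed fraction of links between them. Such community structure is a standard cause of slow consensus \cite{huynh}. The construction delays the links across the bottleneck and some of the links inside one community. The latter then act as a predictor that cancels the slow mode. The cancellation follows the idea of finite spectrum assignment of Manitius and Olbrot \cite{manitius}. What is new is that the predictor can be given nonnegative coefficients of the correct total mass, so that it is realized by delaying links that are already present. These lower bounds are asymptotic in the degree, and the agents agree on the delay-weighted average found in \cite{naderi}.

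A second contribution is the exact range of step sizes that delays can make admissible. For coupled maps, stability is known to depend on the parity of a uniform delay \cite{atay}, and random delays can stabilize a steady state \cite{masoller}. Here the parities of the individual delays define a signing of the graph. Choosing the best delays turns out to be the Laplacian form of the signing problem studied by Bilu and Linial \cite{bilu} and by Marcus, Spielman, and Srivastava \cite{mss}.

Section~\ref{sec:preliminaries} introduces the model and the measure of speed. Section~\ref{sec:main} treats the step size, the limit on acceleration, and the construction that attains its order. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and Problem Description}
\label{sec:preliminaries}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple, connected, undirected graph on $n\ge3$ agents, with adjacency matrix $H$, degree matrix $\Delta$, and maximum degree $\Dm\ge2$. The eigenvalues of the Laplacian $L=\Delta-H$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2\Dm$. The vector of ones is $\one$, the unit vectors are $\mathbf e_i$, and $\|\cdot\|$ is the Euclidean or spectral norm.

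A \emph{delay assignment} gives each edge an integer $\tau_{ij}=\tau_{ji}\ge0$. Its largest value is $\tm$, and $H_m$ is the adjacency matrix of the edges with delay $m$. For a step size $c>0$, the protocol of \cite{naderi} is
\begin{equation}\label{eq:protocol}
w(k+1)=(I-c\Delta)w(k)+c\sum_{m=0}^{\tm}H_m w(k-m).
\end{equation}
The components of a vector state evolve separately, so it suffices to take $w(k)\in\mathbb R^n$. The system \emph{reaches consensus} if, for every initial history $w(-\tm),\dots,w(0)$, the state converges to $\alpha\one$ for some scalar $\alpha$.

Let $A$ be the block companion matrix of \eqref{eq:protocol}, acting on the stacked states $w(k),\dots,w(k-\tm)$. Block elimination gives $\det(I-uA)=\det N(u)$, where
\begin{equation}\label{eq:N}
N(u)=I-u(I-c\Delta)-c\sum_{m=0}^{\tm}u^{m+1}H_m .
\end{equation}
Thus the zeros of $\det N$ are the reciprocals of the nonzero eigenvalues of $A$. Let $r$ be the largest modulus of an eigenvalue of $A$ other than $1$. The eigenvalue $1$ has a constant eigenvector and is simple by Lemma~\ref{lem:inertia} below, so consensus is reached if and only if $r<1$. In that case the \emph{convergence time} \cite{xiao} is
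\[
T=\frac{1}{\ln(1/r)},
\]
the asymptotic number of steps in which the error falls by a factor $e$. If $r=0$, then $T=0$ and $1/r$ is read as $\infty$.

Without delays, the best step size is $2/(\lambda_2+\lambda_n)$ \cite{xiao}. Its convergence time is
\begin{equation}\label{eq:T0}
T_0=\left(\ln\frac{\lambda_n+\lambda_2}{\lambda_n-\lambda_2}\right)^{-1}\le\frac{\lambda_n}{2\lambda_2}\le\frac{\Dm}{\lambda_2},
\end{equation}
which is zero only for the complete graph. The problem is to determine
\[
S(\delta)=\sup T_0/T,
\]
where the supremum runs over connected, noncomplete graphs with $\Dm\le\delta$, and over all delay assignments and step sizes with $r<1$.

\section{Main Results}
\label{sec:main}

The upper bounds in this section rest on one fact: because $\tau_{ij}=\tau_{ji}$, the matrix $N(u)$ is symmetric for real $u$. Lemma~\ref{lem:inertia} records the consequences. Theorem~\ref{thm:step} then settles the step size, and Theorems~\ref{thm:limit}--\ref{thm:floor} concern speed.

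\begin{lemma}\label{lem:inertia}
For every delay assignment and every $c>0$, the point $u=1$ is a simple zero of $\det N$. If $r<1$, then:
\begin{enumerate}
\item[(a)] $N(u)$ is positive definite for $-1/r<u\le0$;
\item[(b)] $N(u)$ has at least $n-1$ positive eigenvalues for $1\le u<1/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $N(1)=cL$ is singular, and its adjugate is $\beta\one\one^\top$ with $\beta>0$. The derivative of $\det N$ at $1$ is therefore
\[
\beta\,\one^\top N'(1)\one=-\beta\Big(n+2c\sum_{\{i,j\}\in\mathcal E}\tau_{ij}\Big)\ne0 .
\]
If $r<1$, the real symmetric matrix $N(u)$ is nonsingular on $(-1/r,1)$ and on $(1,1/r)$. Its number of positive eigenvalues is thus constant on each interval. Part (a) follows from $N(0)=I$. Part (b) follows because the $n-1$ positive eigenvalues of $cL$ remain positive for $u$ near $1$.
\end{proof}

\subsection{Largest step size}

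A \emph{signing} is a map $\sigma:\mathcal E\to\{-1,1\}$. Let $H^\sigma$ be its signed adjacency matrix and let
\[
L^\sigma=\Delta-H^\sigma=\sum_{\{i,j\}\in\mathcal E}(\mathbf e_i-\sigma_{ij}\mathbf e_j)(\mathbf e_i-\sigma_{ij}\mathbf e_j)^\top .
\]
\emph{Switching} at an agent reverses the signs of its edges. It conjugates $L^\sigma$ by a diagonal sign matrix and so preserves the spectrum. The quantity $\Lambda=\min_\sigma\lambda_{\max}(L^\sigma)$ satisfies
\begin{equation}\label{eq:Lambda}
\Dm+1\le\Lambda\le\Dm+2\sqrt{\Dm-1}.
\end{equation}
For the lower bound, keep only the terms of $L^\sigma$ at an agent of maximum degree. After switching, they form the Laplacian of a star, whose largest eigenvalue is $\Dm+1$. For the upper bound, \cite[Theorem 5.3]{mss} provides a signing for which $\lambda_{\max}(H^\sigma)$ is at most the spectral radius of the universal covering tree, hence at most $2\sqrt{\Dm-1}$. The signing $-\sigma$ then gives the bound.

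\begin{lemma}\label{lem:attain}
Among the signings that attain $\Lambda$, let $\sigma$ have the fewest negative edges. Give delay $d$ to its positive edges and delay $d+1$ to its negative edges. If $d=0$, or if $\mathcal G$ is bipartite and $d\ge0$ is any integer, the system reaches consensus for every $0<c<2/\Lambda$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:attain}.
\end{proof}

\begin{theorem}\label{thm:step}
For $c>0$, some delay assignment makes \eqref{eq:protocol} reach consensus if and only if $c<2/\Lambda$. A single assignment with values in $\{0,1\}$ works for all such $c$. If $\mathcal G$ is bipartite, the values can instead be taken in $\{d,d+1\}$ for any prescribed integer $d\ge0$.
\end{theorem}

\begin{proof}
Suppose that $r<1$, and set $\sigma_{ij}=(-1)^{\tau_{ij}}$. By Lemma~\ref{lem:inertia}(a), $N(-1)=2I-cL^\sigma$ is positive definite. Hence $c\Lambda\le c\lambda_{\max}(L^\sigma)<2$. The remaining claims are Lemma~\ref{lem:attain}.
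\end{proof}

\subsection{Limit on acceleration}

The delay-free protocol admits every $c<1/\Dm$. By \eqref{eq:Lambda}, delays therefore enlarge the range of step sizes by less than a factor of two. The next theorem shows that a large gain in speed requires delays comparable to the delay-free convergence time, and that the gain is at most logarithmic.

\begin{theorem}\label{thm:limit}
For every delay assignment and step size with $r<1$,
\begin{align}
T_0&\le6\max\{T,\tm\},\label{eq:limit1}\\
T_0&\le6\ln(\Dm+1)\,T.\label{eq:limit2}
\end{align}
\end{theorem}

\begin{proof}
If $\tm=0$, then $T\ge T_0$ and both claims hold. Assume $\tm\ge1$ and put $y=2/c$. Theorem~\ref{thm:step} and \eqref{eq:Lambda} give $y>\Dm+1\ge3$.

The negative real axis is considered first. Let $1<v<1/r$. The matrix $N(-v)$ is positive definite, its diagonal entries are less than $2v$, and one off-diagonal entry has modulus $cv^{\tm+1}$. The corresponding $2\times2$ principal minor is positive, so $v^{\tm}<y$. Letting $v\to1/r$ shows that $r>0$ and
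\begin{equation}\label{eq:long}
\tm\le T\ln y .
\end{equation}

Next, let $1\le u<1/r$ and write
\[
\frac{N(u)}{u}=-\Big(1-\frac1u\Big)I+cL-c\sum_m(u^m-1)H_m .
\]
For real $x$, the inequality $-2x_ix_j\le\frac12(x_i-x_j)^2$ gives
\begin{align*}
-\sum_m(u^m-1)\,x^\top H_mx
&\le\sum_{\{i,j\}\in\mathcal E}\frac{u^{\tau_{ij}}-1}{2}(x_i-x_j)^2\\
&\le\frac{u^{\tm}-1}{2}\,x^\top Lx .
\end{align*}
Consequently,
\[
\frac{N(u)}{u}\preceq-\Big(1-\frac1u\Big)I+\frac c2(1+u^{\tm})L .
\]
By Lemma~\ref{lem:inertia}(b), the second smallest eigenvalue of the left side is positive. The same then holds for the right side, so
\begin{equation}\label{eq:key}
1-\frac1u\le\frac{c\lambda_2}{2}\,(1+u^{\tm}).
\end{equation}
By continuity, \eqref{eq:key} also holds at $u=1/r$.

Let $K=\max\{T,\tm\}\ge1$ and $u=e^{1/K}$. Then $u\le1/r$ and $u^{\tm}\le e$, while concavity gives $1-1/u\ge(1-1/e)/K$. Substitution in \eqref{eq:key} yields
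\[
\frac1K\le\frac{1+e}{2(1-1/e)}\,c\lambda_2\le3c\lambda_2 .
\]
With \eqref{eq:T0}, this gives $T_0\le6\Dm K/y$, which proves \eqref{eq:limit1}. Since $\ln y>1$, \eqref{eq:long} gives $K\le T\ln y$. The function $(\ln y)/y$ decreases for $y\ge3$, and therefore
\[
T_0\le6\Dm\frac{\ln(\Dm+1)}{\Dm+1}\,T ,
\]
which proves \eqref{eq:limit2}.
\end{proof}

\subsection{Delays that attain the logarithmic order}

Let $n$ be even, $0<D\le n/2$, $0<a\le1/3$, and $\mu=1-a$. In the random graph $\mathcal G(n,D,a)$, the agents form two communities of size $n/2$. Pairs are joined independently, with probability $2\mu D/n$ inside a community and $2aD/n$ across. An agent thus has about $D$ neighbors, a fraction $a$ of them in the other community.

A \emph{delay law} is a polynomial with nonnegative coefficients that sum to one. Its coefficient of $u^m$ is the probability of delay $m$. Each edge draws its delay independently, from a law $f_{11}$ inside the first community, $f_{22}$ inside the second, and $f_{12}$ across. Define
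\[
\Phi(u)=\begin{bmatrix}\mu f_{11}(u)&af_{12}(u)\\ af_{12}(u)&\mu f_{22}(u)\end{bmatrix}
\]
and $p(u)=\det(I_2-u\Phi(u))$. For $c=1/D$, this matrix describes the idealized dynamics of the two community means. Without delays, $p(u)=(1-u)(1-(1-2a)u)$, and $1-2a$ is the slow eigenvalue. The next lemma moves it to any smaller nonnegative value without creating another nonzero eigenvalue.

\begin{lemma}\label{lem:place}
Let $1<s\le\mu/a$, and put
\[
\nu=\mu-as,\qquad \ell=\left\lceil\frac{\ln s}{2\ln(1/\mu)}\right\rceil .
\]
There are delay laws $f$ and $g$, of degrees at most $\ell$ and $2\ell$, such that $(f_{11},f_{12},f_{22})=(1,f,g)$ gives
\begin{equation}\label{eq:place}
p(u)=(1-u)(1-\nu u).
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu^{-(\ell-1)}<\sqrt s\le\mu^{-\ell}$, some convex combination $f$ of $u^{\ell-1}$ and $u^\ell$ satisfies $f(1/\mu)=\sqrt s$. Write $f(u)^2=\sum_jb_ju^j$ with $b_j\ge0$. Then $s=\sum_jb_j\mu^{-j}$, so
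\[
\frac{s-f(u)^2}{1-\mu u}=\sum_jb_j\mu^{-j}\sum_{i=0}^{j-1}(\mu u)^i
\]
is a polynomial of degree at most $2\ell-1$ with nonnegative coefficients. Define $g$ by
\begin{equation}\label{eq:g}
\mu g(u)=1-as+a^2u\,\frac{s-f(u)^2}{1-\mu u}.
\end{equation}
Its coefficients are nonnegative because $as\le\mu<1$. Moreover, $\mu g(1)=1-as+a(s-1)=\mu$, so $g$ is a delay law. Finally,
\begin{align*}
p(u)&=(1-\mu u)\big(1-\mu ug(u)\big)-a^2u^2f(u)^2\\
&=(1-\mu u)\big(1-(1-as)u\big)-a^2su^2\\
&=1-(1+\nu)u+\nu u^2 .\qedhere
\end{align*}
\end{proof}

The following lemma passes from the two community means to the full network.

\begin{lemma}\label{lem:transfer}
Consider $\mathcal G(n,D,a)$ with $c=1/D$ and delay laws of degree at most $M$. Put $\varepsilon=4\sqrt{(\ln n)/D}$. Let $U>1$ and $0<\kappa\le1$. Suppose that $p$ has exactly one zero in $|u|<U$, counted with multiplicity, that $|p(u)|\ge\kappa$ on $|u|=U$, and that
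\begin{equation}\label{eq:small}
4(M+2)\,\varepsilon\,U^{2M+2}\le\kappa .
\end{equation}
Then, with probability at least $1-2(M+3)/n^2$:
\begin{enumerate}
\item[(a)] $|c\lambda_2-2a|\le2\varepsilon$, $|c\lambda_n-1|\le2\varepsilon$, and $|c\Dm-1|\le\varepsilon$;
\item[(b)] the graph is connected and $r<1/U$;
\item[(c)] for every constant initial history and all $k\ge0$,
\[
\|w(k)-\alpha\one\|\le\frac{8\,U^{M+2-k}}{\kappa(U-1)}\,\|w(0)\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

\begin{theorem}\label{thm:order}
For all sufficiently large $\delta$,
\[
\tfrac1{20}\ln\delta\le S(\delta)\le6\ln(\delta+1).
\]
The lower bound is achieved with delays in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:limit2}. For the lower bound, take $n=2\lfloor\delta/2\rfloor$, so that $\Dm<\delta$, and take $D=n/2$, $a=1/3$, and $s=2$. Lemma~\ref{lem:place} gives $\ell=1$ and $p(u)=1-u$.

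Apply Lemma~\ref{lem:transfer} with $M=2$, $\kappa=1$, and $U=D^{1/12}/\ln D$. Its hypotheses hold for large $\delta$, because $U\to\infty$ and the left side of \eqref{eq:small} equals $64\sqrt{\ln n}/(\ln D)^6$. Part (a) gives $\lambda_2/\lambda_n\to2/3$, so $1/T_0\to\ln5$. Part (b) gives $1/T\ge\ln U=(\frac1{12}-o(1))\ln\delta$. The claim follows from $12\ln5<20$.
\end{proof}

The graphs in this proof converge quickly even without delays. The next theorem covers narrow bottlenecks and also bounds the transient.

\begin{theorem}\label{thm:slow}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ be even, $(\ln n)^3\le D\le n/2$, and $D^{-1/24}\le a\le1/3$. Put
\[
s=\min\Big\{\ln D,\ \frac{1-a}{a}\Big\},\qquad \rho=\frac{a\ln D}{30\ln s}.
\]
On $\mathcal G(n,D,a)$, take $c=1/D$ and draw the delays from the laws of Lemma~\ref{lem:place}. With probability at least $1-1/n$, the graph is connected, consensus is reached, $T_0\ge1/(5a)$, and $T\le1/\rho$. In particular,
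\begin{equation}\label{eq:gain}
\frac{T_0}{T}\ge\frac{\ln D}{150\ln s}.
\end{equation}
On the same event, every constant initial history satisfies $\|w(k)-\alpha\one\|\le De^{-\rho k}\|w(0)\|$ for all $k\ge0$.
\end{theorem}

\begin{proof}
All estimates below hold for large $n$, uniformly in $D$ and $a$. Lemma~\ref{lem:transfer} is applied with $M=2\ell$, $U=e^\rho$, and $\kappa=a^2$.

Since $\ln s\le\ln\ln D$, one has $U-1\ge\rho\ge a$. If $s=\mu/a$, then $\nu=0$. Otherwise $s=\ln D$, so $\rho\le as$ and $\nu\le\mu(1-as)\le\mu e^{-\rho}$. In both cases $1-\nu U\ge a$. By \eqref{eq:place}, $p$ has one zero in $|u|<U$, and $|p|\ge a^2$ on $|u|=U$.

Since $s\ge2$ and $a\le1/3$, the number $B=(\ln s)/a$ exceeds $2$. Hence $\ell\le B/2+1\le B$ and $2M+2=4\ell+2\le5B$, which gives $U^{2M+2}\le D^{1/6}$. Also $\varepsilon\le4D^{-1/3}$ and $M+2\le4B$. The left side of \eqref{eq:small} is therefore at most $64BD^{-1/6}$. This is at most $a^2$, because $a^3D^{1/6}\ge D^{1/24}\ge64\ln s$.

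The lemma thus applies, with failure probability at most $2(2B+3)/n^2\le1/n$. Part (b) gives $T\le1/\rho$. The constant in part (c) is at most $8D^{1/6}/a^3\le D$. By part (a) and $\varepsilon/a\to0$, the ratio $x=\lambda_2/\lambda_n$ equals $2a(1+o(1))$. The function $x^{-1}\ln\frac{1+x}{1-x}$ is increasing on $(0,1)$ and equals $\frac32\ln5$ at $x=2/3$. Therefore $1/T_0\le(3\ln5+o(1))a\le5a$.
\end{proof}

For each fixed $a$, however small, \eqref{eq:gain} has the optimal order $\ln\Dm$, with a constant that depends on $a$. Over the whole range of $a$, the gain is at least $\ln D/(150\ln\ln D)$. The gain also appears at finite accuracy. The delayed protocol reaches relative error $1/D$ within $\lceil60(\ln s)/a\rceil$ steps. Without delays, for any step size, some initial state needs at least $(\ln D)/(5a)$ steps.

So far, some links have been left undelayed. An unbounded gain does not depend on this.

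\begin{theorem}\label{thm:floor}
For each integer $d\ge1$ there is a constant $C_d$ with the following property. For every $K>0$, there are a connected graph with $T_0\ge K$, a step size, and a delay assignment with all $\tau_{ij}\ge d$, such that consensus is reached with $T\le C_d$.
\end{theorem}

\begin{proof}
Let $\omega(u)=(u^{d+1}+u^{d+2})/2$. For $|u|\le1$, the equation $\omega(u)=1$ forces $u^{d+1}=u^{d+2}=1$, so $u=1$. This root is simple. Hence there are $U>1$ and $\kappa\in(0,1]$, depending only on $d$, such that $1-\omega$ has exactly one zero in $|u|<U$ and modulus at least $\kappa$ on $|u|=U$.

Fix $a\le1/3$ with $\ln\frac{1+2a}{1-2a}<1/K$, and take $f$ and $g$ from Lemma~\ref{lem:place} with $s=\mu/a$. The polynomials
\[
(f_{11},f_{12},f_{22})=\frac{\omega(u)}{u}\,\big(1,\ f(\omega(u)),\ g(\omega(u))\big)
\]
are delay laws supported on delays of at least $d$. Substituting $\omega(u)$ for $u$ in \eqref{eq:place} shows that they give $p(u)=1-\omega(u)$. For $D=n/2$ and large $n$, \eqref{eq:small} holds. Lemma~\ref{lem:transfer} then gives $T_0\ge K$ and $T\le1/\ln U$ with positive probability.
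\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Cancellation of the slow mode}

For $a=1/3$ and $s=2$, the laws of Lemma~\ref{lem:place} are
\begin{align*}
f(u)&=(3-2\sqrt2)+(2\sqrt2-2)u,\\
g(u)&=\tfrac12+\big(2\sqrt2-\tfrac52\big)u+(3-2\sqrt2)u^2 .
\end{align*}
About 83\% of the links between the communities are delayed by one step. Inside the second community, about 33\% are delayed by one step and 17\% by two.

Table~\ref{tab:means} iterates the idealized recursion $x(k+1)=\sum_m\Phi_mx(k-m)$ for the community means, where $\Phi(u)=\sum_m\Phi_mu^m$. From the constant history $(1,0)$, the means agree exactly after three steps. Their common value $(1+2\sqrt2)/9$ matches the weights $1+c\sum_j\tau_{ij}$ of \cite[Theorem 2]{naderi}. Without delays, the best step size for the network divides the gap by five at each step.

\begin{table}[t]
\caption{Idealized community means for $a=1/3$.}
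\label{tab:means}
\centering
\begin{tabular}{ccccc}
\hline
$k$&$x_1(k)$&$x_2(k)$&Gap&Gap without delays\\
\hline
0&1&0&1&1\\
1&0.6667&0.3333&0.3333&0.2\\
2&0.4635&0.4254&0.0381&0.04\\
3&0.4254&0.4254&0&0.008\\
4&0.4254&0.4254&0&0.0016\\
\hline
\end{tabular}
\end{table}

\subsection{Step-size thresholds}

On the hypercube of dimension $q\ge2$, the spectrum of any $H^\sigma$ is symmetric about zero and has mean square $q$. Hence $\Lambda\ge q+\sqrt q$. Huang's signing \cite{huang} satisfies $(H^\sigma)^2=qI$ and gives equality. One-step delays thus raise the threshold from $1/q$ to $2/(q+\sqrt q)$, and no delay assignment does better.

A connected graph on four agents either has $\Dm=3$, so that $\Lambda\ge4$, or is a path or a cycle, for which $\Lambda=2+\sqrt2$. No four-agent network therefore admits $c\ge2-\sqrt2\approx0.586$, whatever its delays. This accounts for the loss of stability between $c=0.58$ and $c=0.59$ in the simulations of \cite{naderi}.

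Finally, on the star with three leaves and uniform delay one, the formula in \cite[Lemma 3]{naderi} evaluates to $2/3$, whereas Theorem~\ref{thm:step} excludes $c\ge1/2$. The regularity assumed in the proof of that lemma therefore cannot be dropped.

\section{Conclusion}
\label{sec:conclusion}

Constant symmetric delays can accelerate the first-order consensus protocol by an unbounded factor, and over graphs of maximum degree at most $\delta$ the largest factor is of order $\ln\delta$. Their effect on the step size is smaller than a factor of two and is given exactly by an optimal signing of the graph.

The sharp constant in Theorem~\ref{thm:order} remains open. So does the question of whether a gain of order $\ln\Dm$ is possible along graphs with $T_0\to\infty$, where \eqref{eq:gain} loses a factor of up to $\ln\ln\Dm$. The upper bounds use $\tau_{ij}=\tau_{ji}$ throughout and do not cover direction-dependent delays.

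\appendices

\section{Proving the Convergence in Lemma~\ref{lem:attain}}
\label{app:attain}

Let $N(u)x=0$ with $0<|u|\le1$ and $x\in\mathbb C^n$, $\|x\|=1$. It must be shown that $u=1$. By \eqref{eq:Lambda}, $c\Dm<2$.

\emph{Case $d=0$.} At most half of the edges at any agent are negative, since switching there would otherwise reduce the number of negative edges. Hence $\|H_1\|\le\Dm/2$. The number $z_0=1/u$ is a root of the real quadratic
\[
\chi(z)=z^2-z\,x^*(I-c\Delta+cH_0)x-c\,x^*H_1x .
\]
It satisfies
\[
\chi(1)=c\,x^*Lx\ge0,\qquad \chi(-1)=2-c\,x^*L^\sigma x>0,
\]
and $|\chi(0)|\le c\Dm/2<1$. Since $|z_0|\ge1$, the other root $z_1$ has $|z_1|<1$. The roots have different moduli, so both are real. Now $(1-z_0)(1-z_1)\ge0$ and $(1+z_0)(1+z_1)>0$ give $-1<z_0\le1$. Thus $z_0=1$.

\emph{Bipartite case.} Put $\gamma=x^*\Delta x$, $h=x^*H_dx$, $h'=x^*H_{d+1}x$, and $b(u)=1-(1-c\gamma)u$. The equation $x^*N(u)x=0$ reads
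\begin{equation}\label{eq:scalar}
b(u)=c\,u^{d+1}(h+h'u).
\end{equation}
Since $\Delta\pm H\succeq0$, one has $|h+h'|\le\gamma$. Switching at every agent on one side of the bipartition shows that $\Delta+H^\sigma$ and $\Delta-H^\sigma$ are similar. Hence $c(\gamma+|h-h'|)\le c\Lambda<2$.

On the circle $|v|=1$, the quantity $|b(v)|^2-c^2|h+h'v|^2$ is an affine function of $\operatorname{Re}v$. By the two inequalities above, it is nonnegative at $v=1$ and positive at $v=-1$. It is therefore positive on the circle except possibly at $v=1$. Since $0<c\gamma<2$, the polynomial $b$ has no zero in the closed unit disk, and the maximum principle gives $c|h+h'v|\le|b(v)|$ there. Consequently $c|v^{d+1}(h+h'v)|<|b(v)|$ at every point $v\ne1$ of the closed disk, and \eqref{eq:scalar} forces $u=1$.

\section{Proving the Convergence in Lemma~\ref{lem:transfer}}
\label{app:transfer}

\emph{Concentration.} The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} is used in the following form. If $X_k$ are independent, centered, symmetric $n\times n$ matrices with $\|X_k\|\le1$ and $\|\sum_k\mathbb EX_k^2\|\le D$, then
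\[
\Pr\Big\{\Big\|\sum_kX_k\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2/2}{D+t/3}\Big).
\]
Each of the $M+3$ matrices $H_0,\dots,H_M,H,\Delta$ has the form $\sum_{i<j}\xi_{ij}F_{ij}$. Here the $\xi_{ij}$ are independent Bernoulli variables whose means are at most the edge probabilities, and the $F_{ij}$ are fixed symmetric matrices with $F_{ij}^2=\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top$. The edge probabilities at an agent sum to at most $D$, so the inequality applies after centering.

Condition \eqref{eq:small} gives $\varepsilon\le1/8$, so $t=3\sqrt{D\ln n}$ is at most $D$. Each matrix then deviates from its mean by $t$ or more with probability at most $2n^{1-27/8}\le2/n^2$. Assume from now on that none does.

Let $P$ be the orthogonal projection onto the constant vectors in $\mathbb R^{n/2}$, and write $\Phi(u)=\sum_m\Phi_mu^m$. The means of $cH_m$, $cH$, and $c\Delta$ differ from $\Phi_m\otimes P$, $\Phi(1)\otimes P$, and $I$ by diagonal matrices of norm at most $2/n\le1/D$. Since $(t+1)/D\le\varepsilon$,
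\begin{equation}\label{eq:conc}
\begin{gathered}
\|cH_m-\Phi_m\otimes P\|\le\varepsilon,\qquad\|c\Delta-I\|\le\varepsilon,\\
\|cH-\Phi(1)\otimes P\|\le\varepsilon .
\end{gathered}
\end{equation}
The eigenvalues of $I-\Phi(1)\otimes P$ are $0,2a,1,\dots,1$. Weyl's inequality now gives part (a), and also $\|cL\|\le2$.

\emph{Location of the zeros.} The matrix $\bar N(u)=I-u\,\Phi(u)\otimes P$ is orthogonally similar to $(I_2-u\Phi(u))\oplus I_{n-2}$, so $\det\bar N=p$. Let $|u|=U$. The entries of $\Phi(u)$ are dominated in modulus by those of $U^M\Phi(1)$, so $\|I_2-u\Phi(u)\|\le2U^{M+1}$. An invertible $2\times2$ matrix $Z$ satisfies $\|Z^{-1}\|=\|Z\|/|\det Z|$. Therefore
\[
\|\bar N(u)^{-1}\|\le2U^{M+1}/\kappa .
\]
By \eqref{eq:N} and \eqref{eq:conc},
\[
\|N(u)-\bar N(u)\|\le(M+2)\,\varepsilon\,U^{M+1}.
\]
With \eqref{eq:small}, these bounds give $\|\bar N^{-1}(N-\bar N)\|\le1/2$ on the circle. Hence $\bar N+\theta(N-\bar N)$ is invertible there for all $\theta\in[0,1]$, and
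\begin{equation}\label{eq:resolvent}
\|N(u)^{-1}\|\le4U^{M+1}/\kappa,\qquad|u|=U .
\end{equation}
As in Rouch\'e's theorem, the argument principle shows that $\det N$ and $p$ have equally many zeros in $|u|<U$, namely one. Every connected component of the graph contributes a zero of $\det N$ at $u=1$. The graph is therefore connected, and $\det N$ has no other zero in $|u|\le U$. This proves part (b).

\emph{Transient bound.} For a constant history, $\eta(k)=w(k)-w(0)$ vanishes for $k\le0$. For $k\ge0$ it satisfies \eqref{eq:protocol} with the additional input $-cLw(0)$. Its generating function is thus
\[
Y(u)=\sum_{k\ge0}\eta(k)u^k=-\frac{cu}{1-u}\,N(u)^{-1}Lw(0).
\]
The only possible pole in $|u|\le U$ is $u=1$. Since $\eta(k)\to\alpha\one-w(0)$, its principal part is $(\alpha\one-w(0))/(1-u)$. The residue theorem gives
\[
w(k)-\alpha\one=\frac1{2\pi\mathrm i}\oint_{|u|=U}Y(u)\,u^{-k-1}\,du .
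\]
Part (c) follows from \eqref{eq:resolvent}, $\|cL\|\le2$, and $|1-u|\ge U-1$.

\begin{thebibliography}{99}

\bibitem{naderi} S. Naderi, M. J. Blondin, and S. Roy, ``Consensus in multi-agent systems with uniform and nonuniform communication delays,'' arXiv:2603.16523, 2026.

\bibitem{seuret} A. Seuret, D. V. Dimarogonas, and K. H. Johansson, ``Consensus under communication delays,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.

\bibitem{tsianos} K. I. Tsianos and M. G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{cihan} O. Cihan and M. Akar, ``Effect of nonuniform varying delay on the rate of convergence in averaging-based consensus,'' \emph{Turk. J. Elec. Eng. Comp. Sci.}, vol. 23, pp. 1069--1080, 2015.

\bibitem{qiao} W. Qiao and R. Sipahi, ``A linear time-invariant consensus dynamics with homogeneous delays: Analytical study and synthesis of rightmost eigenvalues,'' \emph{SIAM J. Control Optim.}, vol. 51, no. 5, 2013.

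\bibitem{moradian} H. Moradian and S. S. Kia, ``On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 11, pp. 4832--4839, 2020.

\bibitem{esteki} A.-S. Esteki, H. Moradian, and S. S. Kia, ``The fastest linearly converging discrete-time average consensus using buffered information,'' arXiv:2206.09916, 2022.

\bibitem{sarlette} A. Sarlette, ``Adding a single state memory optimally accelerates symmetric linear maps,'' arXiv:1412.0402, 2014.

\bibitem{xiao} L. Xiao and S. Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol. 53, no. 1, pp. 65--78, 2004.

\bibitem{barioni} A. E. D. Barioni, A. N. Montanari, and A. E. Motter, ``Generalized master stability for phase-locked states in heterogeneous delay-coupled networks,'' arXiv:2608.10076, 2026.

\bibitem{huynh} B. Huynh, H. Dutta, and D. Taylor, ``Impact of community structure on consensus machine learning,'' arXiv:2011.01334, 2020.

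\bibitem{manitius} A. Z. Manitius and A. W. Olbrot, ``Finite spectrum assignment problem for systems with delays,'' \emph{IEEE Trans. Autom. Control}, vol. 24, no. 4, pp. 541--552, 1979.

\bibitem{atay} F. M. Atay and \"O. Karabacak, ``Stability of coupled map networks with delays,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol. 5, no. 3, pp. 508--527, 2006.

\bibitem{masoller} C. Masoller and A. C. Mart\'i, ``Random delays and the synchronization of chaotic maps,'' \emph{Phys. Rev. Lett.}, vol. 94, art. 134102, 2005.

\bibitem{bilu} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol. 26, no. 5, pp. 495--519, 2006.

\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, vol. 182, no. 1, pp. 307--325, 2015.

\bibitem{huang} H. Huang, ``Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture,'' \emph{Ann. of Math.}, vol. 190, no. 3, pp. 949--955, 2019.

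\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, no. 4, pp. 389--434, 2012.

\end{thebibliography}

\end{document}
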